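# The Optimal Error Exponent of High-Dimensional Quadratic Discriminant Analysis with Arbitrary Covariance Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic discriminant analysis (QDA) is the best way to separate two known Gaussian classes. When the covariance matrices must be learned from a sample whose size is comparable with the dimension, it is no longer clear that the best classifier is quadratic, or how small its error can be. We address both questions for covariance matrices with arbitrary limiting spectra and independent random eigenbases, including diagonal-plus-low-rank matrices of rank proportional to the dimension. The error is then exponentially small. We give a variational formula for an exponent that a fully data-driven quadratic rule attains in polynomial time. Under a mild edge condition, we prove that no classifier has a larger exponent, at all but countably many sampling ratios on each ray. When the sample is a large enough multiple of the dimension, the optimal rule shrinks the sample eigenvalues, and we derive the shrinkage function. It is a corrected form of the Ledoit–Péché formula.

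## I. Introduction

QDA classifies an observation by comparing two Gaussian likelihoods. If the dimension $p$ and the training sizes grow at the same pace, the sample covariance matrices are inconsistent and must be modified before use. Regularized QDA (R-QDA) adds a ridge term [2], and its error was analyzed in [3]. Bias corrections were studied in [4]. Sifaou, Kammoun and Alouini [1] assumed finitely many spikes and chose the leading eigenvalues of the estimates to maximize a Fisher ratio, because the error itself was intractable. They proposed diagonal-plus-low-rank covariances as the next case to study. A related spiked classifier appears in [5].

These works optimize or analyze a prescribed family of rules. For general spectra, Ledoit and Péché [6] found the best eigenvalue shrinkage for estimation. Ridge and nonlinear shrinkage for linear discriminant analysis are treated in [7], [8]. Lower bounds over all classifiers are available for known isotropic noise [9] and under sparsity [10], [11]. To our knowledge, no sharp limit is known when the unknown covariances differ in a number of directions proportional to $p$.

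We study this case and obtain three results.

- A quadratic rule tuned from the data attains an explicit error exponent $\mathcal E$ (Theorem 2). The tuning does not count errors, which are too rare for cross-validation to observe.
- No classifier has an exponent larger than a relaxation $\overline{\mathcal E}$ of the same formula, even if it knows the means and the population eigenvalues. Under an edge condition, $\overline{\mathcal E}=\mathcal E$ except at countably many points of each ray of sampling ratios (Theorem 3).
- When the optimum is attained, the best rule for the basic covariance model is an eigenvalue shrinkage, which we identify (Theorem 4).

The main step shows that the training data reveal nothing about a polynomial in the unknown covariance beyond its free conditional expectation. Related statements are known for one-matrix denoising [12] and for convex matrix models [13]. Our posterior lives on an orthogonal group and is not log-concave. To pass from estimation to classification, we use a low-complexity argument in the spirit of [14] and Marton's transportation approach to strong converses [15].

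Section II sets up the problem, Section III contains the results, and Section IV evaluates examples. Section V concludes. The proofs are in the appendices.

### A. Notations

Vectors and matrices are bold, and their large-$p$ limits are in plain type. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $\mathrm{KL}$ for relative entropy and $W_1,W_2$ for Wasserstein distances. "With high probability" means with probability tending to one. Constants $C$ may change from line to line.

In a von Neumann algebra with trace $\tau$, we put $\|x\|_2=\tau(x^*x)^{1/2}$ and write $x\succ0$ if $x$ is positive and invertible. The trace-preserving conditional expectation onto a subalgebra $\mathcal B$ is $\mathsf E_{\mathcal B}$, and $\mathsf E_s$ is the one onto $W^*(s)$. See [16] for free probability. Polynomials have real coefficients and, apart from complex resolvents, we work in the weak closure of such polynomials.

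## II. Quadratic Discriminant Analysis

For $i\in\{0,1\}$, we observe $n_i$ independent samples from the class $\mathcal C_i$, whose law is $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$, where

$$
\boldsymbol\Sigma_i=\mathbf D_i\mathbf K_i\mathbf D_i,\qquad \mathbf K_i=\mathbf O_i\boldsymbol\Lambda_i\mathbf O_i^T,\qquad \boldsymbol\mu_i=\boldsymbol\mu+(-1)^i\rho\,\boldsymbol\xi+\mathbf e_i. \tag{1}
$$

Here $\mathbf O_i$ is orthogonal, and $\mathbf D_i,\boldsymbol\Lambda_i$ are positive and diagonal. The basic case is $\mathbf D_i=\mathbf I$. If $\boldsymbol\Lambda_i-\mathbf I$ has rank $r_i$, then $\boldsymbol\Sigma_i$ is a diagonal matrix plus a matrix of rank $r_i$.

With sample means $\overline{\mathbf x}_i$ and sample covariances $\hat{\boldsymbol\Sigma}_i$, a plug-in rule compares

$$
-\tfrac12(\mathbf x-\overline{\mathbf x}_0)^T\omega_0(\hat{\boldsymbol\Sigma}_0)(\mathbf x-\overline{\mathbf x}_0)+\tfrac12(\mathbf x-\overline{\mathbf x}_1)^T\omega_1(\hat{\boldsymbol\Sigma}_1)(\mathbf x-\overline{\mathbf x}_1)
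$$

with a threshold. R-QDA uses $\omega_i(u)=(1+\gamma u)^{-1}$.

A *classifier* is any measurable, possibly randomized, function of the training set and the test point. Let $\mathrm{err}_i$ be its probability of misclassifying a new point of $\mathcal C_i$, conditional on the parameters, the training set and the random seed. Put $\mathrm{err}=\pi_0\mathrm{err}_0+\pi_1\mathrm{err}_1$, with fixed positive class probabilities. We study $-p^{-1}\log\mathrm{err}$ in probability.

## III. Optimal QDA

### A. Proposed classification rule

**Assumption 1.** As $p\to\infty$:

1. $p/n_i\to c_i\in(0,\infty)$.
2. $\boldsymbol\Lambda_i$ is deterministic. Its spectral law converges to a law $H_i$ with compact support in $(0,\infty)$, and the largest distance from one of its eigenvalues to $\operatorname{supp}H_i$ tends to zero.
3. $\mathbf O_0,\mathbf O_1$ are Haar distributed, $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$, and the three are independent. The number $\rho\ge0$ is fixed. The vectors $\boldsymbol\mu,\mathbf e_i$ are deterministic, with $\|\mathbf e_i\|=o(\sqrt p)$.
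4. $\mathbf D_0,\mathbf D_1$ are deterministic. The pairs $([\mathbf D_0]_{jj},[\mathbf D_1]_{jj})$ range over a fixed finite set, each with a positive limiting frequency.

*Remark.* The case $n_i<p$ is allowed. Item 2 permits any number of spikes proportional to $p$, but excludes isolated spikes. The random mean difference follows [7]. Taking $\rho=0$ covers every deterministic mean difference of norm $o(\sqrt p)$.

From each class, set aside $\ell=\lceil\log\log p\rceil$ blocks of $\lfloor p/\log p\rfloor$ samples, with sample covariances $\hat{\boldsymbol\Sigma}_i^{(1)},\dots,\hat{\boldsymbol\Sigma}_i^{(\ell)}$. Compute $\overline{\mathbf x}_i$ and $\hat{\boldsymbol\Sigma}_i$ from the other $n_i-o(p)$ samples. Put $\hat{\boldsymbol\Delta}=(\overline{\mathbf x}_0-\overline{\mathbf x}_1)/2$ and $\mathbf y=\mathbf x-(\overline{\mathbf x}_0+\overline{\mathbf x}_1)/2$. We choose $\mathcal C_0$ when

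$$
W(\mathbf x)=\tfrac12\mathbf y^T\mathbf A\mathbf y+\mathbf y^T\mathbf B\hat{\boldsymbol\Delta}+p\eta \tag{2}
$$

is positive. The matrices $\mathbf A=\mathbf A^T$ and $\mathbf B$ are noncommutative polynomials in $\hat{\boldsymbol\Sigma}_0$, $\hat{\boldsymbol\Sigma}_1$, $\operatorname{diag}\hat{\boldsymbol\Sigma}_0$ and $\operatorname{diag}\hat{\boldsymbol\Sigma}_1$.

To describe their limits, let $(\mathcal A,\tau)$ be the tracial von Neumann algebra generated by freely independent $k_0,k_1,w_0,w_1$ and $\mathcal D$, where:

- $k_i$ has law $H_i$;
- $w_i$ has the Marchenko–Pastur law of mean one and ratio $c_i$;
- $\mathcal D$ is the finite-dimensional commutative algebra generated by the limits $d_0,d_1$ of $\mathbf D_0,\mathbf D_1$.

Set

$$
\sigma_i=d_ik_id_i,\qquad s_i=k_i^{1/2}w_ik_i^{1/2},\qquad \mathcal B=W^*(s_0,s_1,d_0,d_1).
$$

Let $\mathcal P\subset\mathcal B$ be the algebra of polynomials in $s_0,s_1,d_0,d_1$. *Strong convergence* means that the normalized trace and the operator norm of every polynomial converge in probability.

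**Proposition 1.** *Let $\mathbf S_i=\mathbf D_i^{-1}\hat{\boldsymbol\Sigma}_i\mathbf D_i^{-1}$. Then $(\mathbf K_i,\mathbf S_i,\mathbf D_i)_{i=0,1}$ converges strongly to $(k_i,s_i,d_i)_{i=0,1}$. The same holds if all samples are used and centered at their true means. Moreover, $\|\operatorname{diag}\hat{\boldsymbol\Sigma}_i-\tau(k_i)\mathbf D_i^2\|\to0$ in probability.*

Since $\mathcal D$ is finite-dimensional, the limits of the polynomials allowed in (2) are exactly the elements of $\mathcal P$.

### B. Parameter optimization

For $t\in(0,1)$, put $t_0=t$ and $t_1=t-1$. A triple $(t,a,b)$ with $a=a^*$ is *admissible* if $\sigma_i^{-1}+t_ia\succ0$ for both $i$. For such a triple, let $G_i=(\sigma_i^{-1}+t_ia)^{-1}$ and $h_i=(-1)^ia+b$, and define

$$
L_i=\tfrac12\tau\log\big(1+t_i\sigma_i^{1/2}a\sigma_i^{1/2}\big)+t_i\rho^2\,\tau\big(\tfrac12a+(-1)^ib\big)-\tfrac12t_i^2\rho^2\,\tau(h_i^*G_ih_i). \tag{3}
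$$

Our exponent is

$$
\mathcal E=\sup\big\{J(t,a,b):\ (t,a,b)\text{ admissible},\ a,b\in\mathcal P\big\},\qquad J=(1-t)L_0+tL_1. \tag{4}
$$

The function $J$ is concave in $(a,b)$. If $a,b$ could range over $\mathcal A$, the supremum would be the Chernoff information per coordinate of the two classes. The restriction to $\mathcal P$ is the cost of learning.

The quantities $L_i$ involve the unknown $\sigma_i$, so we estimate them from the reserved blocks. Let

$$
R=2+2\|\mathbf A\|\max_i\|\hat{\boldsymbol\Sigma}_i\|,\qquad \mathbf T_{i,j}=\mathbf I-\frac{\mathbf I+t_i\hat{\boldsymbol\Sigma}_i^{(j)}\mathbf A}{R},\qquad \mathbf v_i=\big((-1)^i\mathbf A+\mathbf B\big)\hat{\boldsymbol\Delta},
$$

and

$$
\begin{aligned}
\hat L_i={}&\tfrac12\log R+\frac{t_i}{p}\hat{\boldsymbol\Delta}^T\big(\tfrac12\mathbf A+(-1)^i\mathbf B\big)\hat{\boldsymbol\Delta}\\
&-\frac1{2p}\sum_{j=1}^{\ell}\Big[\frac1j\operatorname{tr}(\mathbf T_{i,1}\cdots\mathbf T_{i,j})+\frac{t_i^2}{R}\,\mathbf v_i^T\mathbf T_{i,1}\cdots\mathbf T_{i,j-1}\hat{\boldsymbol\Sigma}_i^{(j)}\mathbf v_i\Big].
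\end{aligned} \tag{5}
$$

**Algorithm 1** (input: the training set and an integer $N$).

1. List the triples $(t,\mathbf A,\mathbf B)$ with $t\in2^{-N}\mathbb Z\cap(0,1)$, whose polynomials have degree at most $N$ and coefficients in $2^{-N}\mathbb Z\cap[-N,N]$.
2. Compute (5) for each triple.
3. Select a triple maximizing $\hat J=(1-t)\hat L_0+t\hat L_1$.
4. Use the rule (2) with $\eta=\hat L_1-\hat L_0$.

For fixed $N$, this takes $O(p^3\log\log p)$ operations and uses no model parameter.

**Theorem 2.** *Under Assumption 1, for every $\delta>0$ and every sufficiently large fixed $N$, Algorithm 1 satisfies $\mathrm{err}\le e^{-p(\mathcal E-\delta)}$ with high probability.*

### C. Optimality among all classifiers

Let $\overline{\mathcal E}\ge\mathcal E$ be the supremum in (4) with $\mathcal B$ in place of $\mathcal P$. When needed, we display the dependence on $c=(c_0,c_1)$.

**Theorem 3.** *Suppose Assumption 1 holds.*

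*(a) For every $\delta>0$, every sequence of classifiers satisfies*

$$
\mathrm{err}\ge e^{-p(\overline{\mathcal E}+\delta)}\quad\text{with high probability}.
$$

*This remains true if the classifier is given $\boldsymbol\mu_i$, $\mathbf D_i$ and $\boldsymbol\Lambda_i$.*

*(b) Suppose also that*

$$
\int\frac{dH_i(x)}{(x-u)^2}=\infty\qquad\text{for all }u\in\operatorname{supp}H_i,\quad i=0,1. \tag{6}
$$

*Then $\overline{\mathcal E}(c/\theta)\le\mathcal E(c)$ for every $\theta\in(0,1)$ such that none of the ratios $c_i,c_i/\theta$ equals one. Consequently, $\mathcal E=\overline{\mathcal E}$ at all but countably many points of each ray $\{\lambda c:\lambda>0\}$.*

*Remark.* Condition (6) holds for all finitely supported laws. It also holds for densities on finitely many intervals that are bounded below by a multiple of the distance to the endpoints.

Outside the exceptional set, $\mathcal E$ is therefore the exact optimal exponent. If $N$ grows slowly enough, Algorithm 1 has $-p^{-1}\log\mathrm{err}\to\mathcal E$. At an exceptional point with $c_i\ne1$, Algorithm 1 still matches every classifier once it is given an arbitrarily small extra fraction of samples.

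### D. The optimal shrinkage function

Now let $\mathbf D_i=\mathbf I$ and $\rho=0$, so that $b$ plays no role. Let $\nu_i$ be the law of $s_i$, which is the limiting law of the sample eigenvalues. Write $\mathcal H_ig(u)=\mathrm{p.v.}\int g(v)(u-v)^{-1}d\nu_i(v)$. For $c_i<1$, the Ledoit–Péché estimate of $\boldsymbol\Sigma_i^{-1}$ uses the function

$$
\omega_i^{\rm LP}(u)=\frac{1-c_i}{u}+2c_i\,\mathcal H_i1(u).
$$

**Theorem 4.** *(a) Suppose there are $\beta>0$ and continuous functions $g_i\ge\beta$ on $\operatorname{supp}\nu_i$ with*

$$
\|\sigma_i^{-1}-g_i(s_i)\|<\beta/3,\qquad i=0,1. \tag{7}
$$

*Then the supremum $\overline{\mathcal E}$ is attained. It equals $\mathcal E$, and it is approached by elements $a=f_1(s_1)-f_0(s_0)$ with polynomials $f_i$.*

*(b) Whenever an admissible pair $(t,a)$ attains $\overline{\mathcal E}$, there are bounded functions $\omega_i$ with $a=\omega_1(s_1)-\omega_0(s_0)$. If $c_i<1$, they can be chosen so that, $\nu_i$-almost everywhere,*

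$$
\omega_i(u)=\omega_i^{\rm LP}(u)+c_i\ \mathrm{p.v.}\!\int\frac{\omega_i(u)-\omega_i(v)}{u-v}\,m_i(v)\,d\nu_i(v),\qquad m_i=\frac1{\beta_i\omega_i+\gamma_i}. \tag{8}
$$

*Here $(\beta_0,\beta_1)=(1-t,t)$, and the real constants $\gamma_i$ satisfy $(\gamma_0+\gamma_1)\int m_i\,d\nu_i=1$.*

*(c) In the setting of (8), let $\dot\nu_i$ be the density of $\nu_i$, and put*

$$
\zeta_i=\beta_i\omega_i^{\rm LP}+\gamma_i-c_i\mathcal H_i1+\mathrm i\pi c_i\dot\nu_i .
$$

*Then, $\nu_i$-almost everywhere,*

$$
\beta_i\omega_i(u)+\gamma_i=|\zeta_i(u)|\exp\Big(\mathrm{p.v.}\!\int\frac{\chi_i(v)}{u-v}\,dv\Big). \tag{9}
$$

*The function $\chi_i$ equals $\pi^{-1}\arg\zeta_i$ where $\dot\nu_i>0$, and takes the values $0,1$ elsewhere. It vanishes to the left of $\operatorname{supp}\nu_i$. In each other component of the complement of the support, it is the indicator of a bounded, possibly empty, interval starting at the left endpoint.*

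*Remark.* Condition (7) holds for any spectra once $c_0,c_1$ are small enough. Indeed, one can take $g_i(u)=1/u$, since $\|\sigma_i^{-1}-s_i^{-1}\|\le\|\sigma_i^{-1}\|\,\|1-w_i^{-1}\|$. It also holds for all $c_0,c_1$ when both spectra lie in an interval $[\lambda,\lambda']$ with $\lambda'<2\lambda$, by taking $g_i=(1/\lambda+1/\lambda')/2$. In these cases there is no exceptional set.

## IV. Examples

### A. Few samples

The derivative of $J$ at $(t,0,0)$ in the direction $(a,b)$ is

$$
t(1-t)\big[\tfrac12\tau((\sigma_0-\sigma_1)a)+2\rho^2\tau(b)\big].
$$

For $a=d_0s_0d_0-d_1s_1d_1$ and $b=1$, the bracket equals $\frac12\|\sigma_0-\sigma_1\|_2^2+2\rho^2$. Hence $\mathcal E>0$ whenever the limiting classes differ, however large $p/n_i$ is.

### B. A case where R-QDA is optimal

**Proposition 5.** *Let $\mathbf D_i=\mathbf I$, $\rho=0$ and $c_0=c_1=c$. Let $H_0=H_1$ be the law of the inverse of a Marchenko–Pastur variable of ratio $q<1$, and assume $cq/(c+q)\le1/2$. Then, with $\gamma=q/c$,*

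$$
\mathcal E=\overline{\mathcal E}=\tfrac12\tau\log\Big(1+\gamma\,\frac{s_0+s_1}2\Big)-\tfrac12\tau\log(1+\gamma s_0),
$$

*and R-QDA with parameter $\gamma$ attains this exponent.*

This is the spectrum of the conjugate prior. The form of the rule agrees with the classical Bayes rule for such priors [17], which gives a check on the general theory.

## V. Conclusion

We identified the best error exponent for Gaussian classes with unknown, independently oriented covariance matrices of arbitrary spectra, and showed that a data-driven quadratic rule attains it.

Our results concern the exponent for typical parameters and training sets. They do not give the constant-order error in the finite-rank regime of [1]. The search in Algorithm 1 is independent of $p$ but large, and we have not tested it numerically. Two questions remain open: whether the exceptional set in Theorem 3(b) is empty, and what the optimal exponent is for arbitrarily aligned eigenbases.

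## Appendix A. Proof of Proposition 1

Write $\mathbf S_i=\mathbf K_i^{1/2}\mathbf W_i\mathbf K_i^{1/2}$, with independent white Wishart matrices $\mathbf W_i$. Their spectra converge to the Marchenko–Pastur laws without outliers [18].

Permute the eigenvalues of $\mathbf K_0,\mathbf K_1,\mathbf W_0,\mathbf W_1$ so that their joint empirical law with $(\mathbf D_0,\mathbf D_1)$ tends to the product law. The resulting diagonal family converges strongly. It remains to adjoin four independent Haar matrices, which may be taken in $SO(p)$.

By [19, Section 4.2], adjoining independent GOE matrices to a strongly convergent family preserves strong convergence. Applying this in dimension $2p$, with matrix units added to the family, we may adjoin an off-diagonal block. We may therefore adjoin an antisymmetric Gaussian matrix $\mathbf Z$.

Now use the coupling of [20]. Give a Haar matrix $\mathbf O\in SO(p)$ the same invariant planes as $\mathbf Z$, matching its ordered rotation angles with the ordered singular values of $\mathbf Z$. Both ordered sequences converge uniformly to their quantile functions. Thus $\|\mathbf O-f(\mathrm i\mathbf Z)\|\to0$ for a fixed continuous $f$, which proves strong convergence. Ordinary asymptotic freeness identifies the limit.

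The statement about diagonals follows from concentration on the sphere, chi-squared concentration and a union bound. ∎

## Appendix B. Proof of Theorem 2

We have $\|\overline{\mathbf x}_i-\boldsymbol\mu_i\|=O_P(1)$ and $\|\hat{\boldsymbol\Delta}-\rho\boldsymbol\xi\|=o_P(\sqrt p)$. The vector $\boldsymbol\xi$ is independent of all population and sample covariances. For an admissible triple, the Gaussian integral and Proposition 1 therefore give

$$
-\frac1p\log\mathbb E_{\mathbf x\sim\mathcal C_i}\,e^{-t_iW(\mathbf x)}=L_i(t,a,b)+t_i\eta+o_P(1). \tag{10}
$$

**Estimation error.** Fix any triple in the list, admissible or not. Let $L_i^{(j)}$ be (5) with the sum stopped at $j$ and every block covariance replaced by $\boldsymbol\Sigma_i$.

Replacing the blocks one at a time writes $\hat L_i-L_i^{(\ell)}$ as a sum of $O(\ell^2)$ terms $\operatorname{tr}((\hat{\boldsymbol\Sigma}_i^{(j)}-\boldsymbol\Sigma_i)\mathbf F)$. Given the parameters, $\mathbf F$ is independent of block $j$. With high probability each block covariance has norm $O(\log p)$, so $\|\mathbf F\|_F\le(C\log p)^\ell=p^{o(1)}$. Each term has conditional mean zero and variance at most $C\|\mathbf F\|_F^2\log p/p$. Hence $\hat L_i-L_i^{(\ell)}=o_P(1)$.

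**Truncation.** Put $y_i=t_i\sigma_i^{1/2}a\sigma_i^{1/2}$, and let $R_\infty$ be the limit of $R$. Since $\sigma_i$ is a conditional expectation of $d_is_id_i$, we have $R_\infty\ge2+2\|y_i\|$. Thus $T_i=1-(1+y_i)/R_\infty\ge1/2$.

The sums in $L_i^{(j)}$ are the expansions of $\log(1+y_i)$ and $(1+y_i)^{-1}$ in powers of $T_i$. Their terms are nonnegative, both in the limit and, with high probability, at finite $p$. Therefore

$$
\hat L_i\le L_i^\infty+o_P(1),\qquad L_i^\infty:=\lim_{j\to\infty}\lim_{p\to\infty}L_i^{(j)}\in[-\infty,\infty), \tag{11}
$$

where $L_i^\infty=-\infty$ means $\hat L_i\to-\infty$. For an admissible triple, $\|T_i\|<1$, so $\hat L_i\to L_i$.

**The selected triple.** The list is finite and contains a triple with $a=b=0$. With high probability, the selected triple therefore has both $L_i^\infty$ finite. Faithfulness of $\tau$ then gives $\|T_i\|\le1$, that is, $1+y_i\ge0$.

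For $\theta\in(0,1)$, the triple $(t,\theta a,\theta b)$ is thus admissible. The inequalities $\log(1+\theta y)\ge\theta\log(1+y)$ and $\theta^2/(1+\theta y)\le\theta/(1+y)$ give $L_i(t,\theta a,\theta b)\ge\theta L_i^\infty$. Since $\mathrm{err}_i\le\mathbb E_{\mathbf x\sim\mathcal C_i}e^{-\theta t_iW}$, equations (10) and (11) yield

$$
-p^{-1}\log\mathrm{err}_i\ge\theta(\hat L_i+t_i\eta)-o_P(1)=\theta\hat J-o_P(1).
$$

Admissibility is an open condition and $J$ is continuous. For large $N$, the list contains an admissible triple with $J>\mathcal E-\delta/2$. Taking $\theta$ close to one completes the proof. ∎

## Appendix C. Proof of Theorem 3(a)

We tilt each class at a relative entropy cost close to $p\overline{\mathcal E}$, and show that the training data cannot separate the two tilted laws.

### A. Construction of the tilts

Let $\mathcal A_i=W^*(k_i,\mathcal B)$. For $P,V\in\mathcal A_i$ with $V\succ0$, define

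$$
I_i(P,V)=\tfrac12\tau\big[\sigma_i^{-1}V-1-\log V+\log\sigma_i+(P-(-1)^i\rho)^*\sigma_i^{-1}(P-(-1)^i\rho)\big],
$$

$$
U_{a,b}(P,V)=\tfrac12\tau\big(a(PP^*+V)\big)+\rho\,\tau(P^*b).
$$

The number $I_i\ge0$ is the limiting relative entropy per coordinate of $\mathcal N(\boldsymbol\mu+\mathbf P\boldsymbol\xi,\mathbf V)$ with respect to class $i$. For an admissible triple, minimizing in $V$ and completing the square in $P$ gives

$$
L_i(t,a,b)=\min_{P,V}\,\big[I_i(P,V)+t_iU_{a,b}(P,V)\big]. \tag{12}
$$

The minimizer is $V=G_i$, $P=(-1)^i\rho-t_i\rho G_ih_i$, also if $P,V$ range over a larger tracial algebra.

**Lemma 6.** *For every $e>\overline{\mathcal E}$, there are $P_i,V_i\in\mathcal A_i$ with $V_i\succ0$ and $I_i(P_i,V_i)<e$ such that*

$$
M_i=\begin{pmatrix}1&P_i^*\\P_i&P_iP_i^*+V_i\end{pmatrix}\quad\text{satisfy}\quad\mathsf E_{\mathcal B}M_0=\mathsf E_{\mathcal B}M_1\ \text{ entrywise}.
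$$

*Proof.* Fix $e'\in(\overline{\mathcal E},e)$, so $e'>0$. Consider the bounded sets

$$
\mathcal S_i=\big\{\big(\rho\,\mathsf E_{\mathcal B}P,\ \mathsf E_{\mathcal B}(PP^*+V)\big):I_i(P,V)\le e'\big\}\subset L^2(\mathcal B)\times L^1(\mathcal B).
$$

In the coordinates $(P,PP^*+V)$, the functional $U_{a,b}$ is linear. The functional $I_i$ is convex, because $\tau\log$ is increasing and concave. In particular, $\mathcal S_i$ is convex.

Suppose the two sets are at positive distance. The Hahn–Banach theorem gives $a=a^*\in\mathcal B$, $b\in L^2(\mathcal B)$ and $\eta\in\mathbb R$ with

$$
(-1)^i(U_{a,b}+\eta)\ge1\quad\text{on }\{I_i\le e'\}.
$$

As the sets are bounded, approximation and rescaling allow us to take $b\in\mathcal B$.

Separate the convex set of points of $\mathbb R^2$ that dominate some value of $(I_i,(-1)^i(U_{a,b}+\eta))$ from $(-\infty,e']\times(-\infty,1)$. This gives $\alpha,\alpha'\ge0$, not both zero, with

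$$
\alpha(I_i-e')+\alpha'\big((-1)^i(U_{a,b}+\eta)-1\big)\ge0\quad\text{for all }P,V.
$$

Since $I_i$ can vanish, $\alpha'>0$. Put $\lambda_i=\alpha'/\alpha$, or $\lambda_i=e'$ if $\alpha=0$. Then $I_i+(-1)^i\lambda_i(U_{a,b}+\eta)\ge e'$. Multiplying $(a,b,\eta)$ by $\lambda_0+\lambda_1$ and setting $t=\lambda_0/(\lambda_0+\lambda_1)$, we obtain

$$
I_i+t_i(U_{a,b}+\eta)\ge e'\quad\text{for all }P,V.
$$

This forces $\sigma_i^{-1}+t_ia\ge0$. Otherwise, adding to $V=1$ a large multiple of its negative spectral projection would send the left side to $-\infty$.

So $(t,\theta a,\theta b)$ is admissible for $0<\theta<1$. Since $I_i\ge0$, equation (12) gives $L_i(t,\theta a,\theta b)+\theta t_i\eta\ge\theta e'$. Thus $J(t,\theta a,\theta b)\ge\theta e'$, which is impossible for $\theta$ close to one.

The distance is therefore zero. Choose pairs $(P_i,V_i)$ with $I_i\le e'$ and arbitrarily close images. We correct them in two steps.

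- If $\rho>0$, add $\mathsf E_{\mathcal B}(P_0-P_1)$ to $P_1$. If $\rho=0$, replace $(P_i,V_i)$ by $(0,P_iP_i^*+V_i)$, which does not increase $I_i$.
- The remaining discrepancy $X=\mathsf E_{\mathcal B}(P_0P_0^*+V_0-P_1P_1^*-V_1)$ is small in $L^1$. Add its negative part to $V_0$ and its positive part to $V_1$.

The $P_i$ are bounded in $L^2$ and $\tau\log$ is increasing, so both steps increase $I_i$ arbitrarily little. ∎

### B. What the training data reveal

Let $\mathcal Z$ consist of the standardized samples $\mathbf D_i^{-1}(\mathbf x-\boldsymbol\mu_i)$ of both classes and the classifier's seed. In this appendix, $\mathbf S_i$ is their second-moment matrix in class $i$. The decision regions are determined by $(\mathcal Z,\boldsymbol\xi)$, and $\boldsymbol\xi$ is independent of $(\mathcal Z,\mathbf K_0,\mathbf K_1)$.

**Lemma 7.** *Fix $i$. Let $\mathbf F$ be a fixed polynomial in $\mathbf K_i,\mathbf S_0,\mathbf S_1,\mathbf D_0,\mathbf D_1$, with limit $f$. Let $\mathcal L$ be a $\mathcal Z$-measurable list of at most $e^{Cp\log p}$ matrices of Frobenius norm at most $\sqrt p$. Then*

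$$
\max_{\mathbf A\in\mathcal L}\ p^{-1}|\operatorname{tr}\mathbf A^T\mathbf F|\le\|\mathsf E_{\mathcal B}f\|_2+o_P(1).
$$

*Proof.* Drop the index $i$. Given $\mathcal Z$, the law of $\mathbf K$ is its orthogonally invariant prior weighted by $\exp(-\frac n2\operatorname{tr}\mathbf K^{-1}\mathbf S)$.

Cover the spectrum of $s$ by finitely many disjoint intervals of length at most $\delta$ whose endpoints are not atoms. Keep those of positive mass, and call them windows. Let $\boldsymbol\Pi_\alpha$ be the spectral projection of $\mathbf S$ for window $\alpha$, and let $p_\alpha$ be its rank.

We work on a $\mathcal Z$-measurable event of high probability on which $\|\mathbf S_0\|,\|\mathbf S_1\|$ are bounded, each $p_\alpha$ is of order $p$, and $\sum_\alpha p_\alpha=p-o(p)$. Let $\mathcal G=\prod_\alpha SO(\operatorname{range}\boldsymbol\Pi_\alpha)$, acting trivially on the remaining subspace. For $\mathbf R\in\mathcal G$, let $\mathbf F(\mathbf R)$ be $\mathbf F$ with $\mathbf K$ replaced by $\mathbf R\mathbf K\mathbf R^T$.

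*Step 1: monotonicity.* Let $(\lambda_j,\mathbf u_j)$ be the eigenpairs of $\mathbf S$, and put $\phi_j=\mathbb E[\mathbf u_j^T\mathbf K^{-1}\mathbf u_j\mid\mathcal Z]$. The reflection exchanging $\mathbf u_j$ and $\mathbf u_l$ preserves the prior. It changes the sign of

$$
X=\mathbf u_j^T\mathbf K^{-1}\mathbf u_j-\mathbf u_l^T\mathbf K^{-1}\mathbf u_l .
$$

The posterior weight is $\exp(-n(\lambda_j-\lambda_l)X/4)$ times a reflection-invariant factor. Symmetrizing shows that $\phi_j-\phi_l$ is the integral of $-X\sinh(n(\lambda_j-\lambda_l)X/4)$ against a positive measure.

Thus $\phi_j$ is a nonincreasing function of $\lambda_j$. If $o_\alpha$ is its oscillation over window $\alpha$, then $\sum_\alpha o_\alpha\le\|\boldsymbol\Lambda^{-1}\|\le C$.

*Step 2: approximate invariance of the posterior.* Given $(\mathbf K,\mathcal Z)$, draw $\mathbf R^\star\in\mathcal G$ with density proportional to $\exp(-\frac n2\operatorname{tr}\mathbf R\mathbf K^{-1}\mathbf R^T\mathbf S)$ with respect to Haar measure. This resamples the posterior along the orbits of $\mathcal G$. Hence $(\mathcal Z,\mathbf F(\mathbf R^\star))$ has the same law as $(\mathcal Z,\mathbf F)$.

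The density factorizes over the windows. Let $\mathrm{KL}_\alpha$ be the relative entropy of factor $\alpha$ with respect to Haar measure. By Jensen's inequality, it is at most the mean of the exponent under that factor minus its Haar mean. Averaging over $\mathbf K$ gives

$$
\mathbb E[\mathrm{KL}_\alpha\mid\mathcal Z]\le-\frac n2\sum_{j\in\alpha}\phi_j(\lambda_j-\overline\lambda_\alpha)\le\frac n2\,p_\alpha\,\delta\,o_\alpha ,
$$

where $\overline\lambda_\alpha$ is the average eigenvalue in the window.

Haar measure on $SO(m)$ satisfies a logarithmic Sobolev inequality with constant $C/m$ for the Frobenius metric [21]. It therefore satisfies $W_2^2\le(C/m)\mathrm{KL}$ [22]. We can thus couple $\mathbf R^\star$ with a matrix $\mathbf R$ that is Haar on $\mathcal G$ given $(\mathbf K,\mathcal Z)$, so that

$$
\mathbb E\big[\|\mathbf F(\mathbf R^\star)-\mathbf F(\mathbf R)\|_F^2\,\big|\,\mathcal Z\big]\le C\,\mathbb E\big[\|\mathbf R^\star-\mathbf R\|_F^2\,\big|\,\mathcal Z\big]\le Cn\delta\sum_\alpha o_\alpha\le C\delta p. \tag{13}
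$$

The constant does not depend on $\delta$.

*Step 3: concentration.* The map $\mathbf R\mapsto p^{-1}\operatorname{tr}\mathbf A^T\mathbf F(\mathbf R)$ is $Cp^{-1/2}$-Lipschitz. By the same logarithmic Sobolev inequality, a fixed deviation from its mean has probability at most $e^{-\kappa p^2}$ for some $\kappa>0$. A union bound gives

$$
\max_{\mathbf A\in\mathcal L}p^{-1}|\operatorname{tr}\mathbf A^T\mathbf F(\mathbf R)|\le p^{-1/2}\|\mathbb E_{\mathbf R}\mathbf F(\mathbf R)\|_F+o_P(1). \tag{14}
$$

*Step 4: the mean.* With a second independent Haar matrix $\mathbf R'\in\mathcal G$,

$$
p^{-1}\|\mathbb E_{\mathbf R}\mathbf F(\mathbf R)\|_F^2=\mathbb E_{\mathbf R,\mathbf R'}\,p^{-1}\operatorname{tr}\mathbf F(\mathbf R)^T\mathbf F(\mathbf R').
$$

Expand the polynomial as a constant plus alternating words. Their letters are polynomials either in $(\mathbf K,\mathbf S)$ or in $(\mathbf S_{1-i},\mathbf D_0,\mathbf D_1)$, each with limiting trace zero.

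Since $\|\mathbf R\mathbf S\mathbf R^T-\mathbf S\|\le\delta$, a letter $g$ of the first kind satisfies

$$
\|g(\mathbf R\mathbf K\mathbf R^T,\mathbf S)-\mathbf Rg(\mathbf K,\mathbf S)\mathbf R^T\|\le C\delta .
$$

So the rotated letter has normalized trace $O(\delta)+o_P(1)$. Averaging $\mathbf R\mathbf X\mathbf R^T$ gives $\sum_\alpha p_\alpha^{-1}\operatorname{tr}(\boldsymbol\Pi_\alpha\mathbf X)\boldsymbol\Pi_\alpha$, up to a term of rank $o(p)$. For two such letters, concentration then yields

$$
p^{-1}\operatorname{tr}\,g(\mathbf R\mathbf K\mathbf R^T,\mathbf S)^Tg'(\mathbf R'\mathbf K\mathbf R'^T,\mathbf S)=\tau\big((\mathsf E_\Pi g)^*\,\mathsf E_\Pi g'\big)+O(\delta)+o_P(1).
$$

Here $\mathsf E_\Pi$ is the expectation onto the window projections of $s$. It converges pointwise in $L^2$ to $\mathsf E_s$ as $\delta\to0$.

The triple $(\mathbf R\mathbf K\mathbf R^T,\mathbf R'\mathbf K\mathbf R'^T,\mathbf S)$ is invariant in law under simultaneous orthogonal conjugation. It is independent of $(\mathbf S_{1-i},\mathbf D_0,\mathbf D_1)$, so the two families are asymptotically free. For free families, centered alternating words of different patterns are orthogonal. For equal patterns, the inner product is the product of the inner products of corresponding letters.

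Finally, $\mathsf E_{\mathcal B}$ acts on each word of $f$ by applying $\mathsf E_s$ to its letters of the first kind. Comparing the two expansions gives

$$
p^{-1}\|\mathbb E_{\mathbf R}\mathbf F(\mathbf R)\|_F^2\le\|\mathsf E_{\mathcal B}f\|_2^2+\varepsilon(\delta)+o_P(1),\qquad\lim_{\delta\to0}\varepsilon(\delta)=0.
$$

Combine this with (13), (14) and Markov's inequality, and let $\delta\to0$. ∎

### C. The tilted predictive laws are nearly Gaussian

Fix $e>\overline{\mathcal E}$ and take $P_i,V_i$ from Lemma 6. Let $\overline M$ be the common value of $\mathsf E_{\mathcal B}M_i$. It is positive and invertible.

Given $\delta>0$, use Kaplansky's density theorem to approximate $P_i$, $V_i$ and $\overline M$ within $\delta$ in $L^2$ by polynomials in the generators of their respective algebras. We can keep the norms of the approximants, and of the inverses of the positive ones, bounded independently of $\delta$. Evaluate these polynomials at the matrices to get $\mathbf P_i,\mathbf V_i$ and a $\mathcal Z$-measurable $\overline{\mathbf M}$. Form $\mathbf M_i$ from $\mathbf P_i,\mathbf V_i$ as in Lemma 6.

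There is $\beta>0$, independent of $\delta$, such that $I_i(P_i,V_i+\beta)<e$ and such that $\mathbf M_i,\overline{\mathbf M}$ have spectra in $[2\beta,1/\beta]$ with high probability. Replace each of these matrices by the identity when its bound fails. In the rest of this appendix, $C$ does not depend on $\delta$.

Let $\mathbf y_i=\mathbf P_i\boldsymbol\xi+\mathbf V_i^{1/2}\mathbf g_i$, with independent standard Gaussian vectors $\mathbf g_i$. The law $Q_i$ of $(\boldsymbol\xi,\mathbf y_i)$ given $\mathcal Z$ is the posterior mixture of the laws $\mathcal N(\mathbf 0,\mathbf M_i)$. Put $\Gamma=\mathcal N(\mathbf 0,\overline{\mathbf M})$.

**Lemma 8.** $\ \mathbb E\,\mathrm{KL}(Q_i\|\Gamma)\le C\delta^{1/3}p+o(p)$.

*Proof.* Convexity of relative entropy gives, for any two laws,

$$
\mathrm{KL}\big(Q*\mathcal N(\mathbf 0,\beta\mathbf I)\,\big\|\,Q'*\mathcal N(\mathbf 0,\beta\mathbf I)\big)\le W_2^2(Q,Q')/(2\beta). \tag{15}
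$$

Let $Q^\circ,\Gamma^\circ$ be $Q_i,\Gamma$ with $\beta\mathbf I$ subtracted from the covariances. By (15), it suffices to bound $W_2(Q^\circ,\Gamma^\circ)$.

Choose a $\mathcal Z$-measurable 1-Lipschitz function $h$ on $\mathbb R^{2p}$ that attains the dual formula for $W_1(Q^\circ,\Gamma^\circ)$ within one. Put $\tilde h(\mathbf z)=\mathbb E\,h(\mathbf z+\sqrt\delta\,\mathbf g)$, with $\mathbf g$ standard Gaussian. Then $|h-\tilde h|\le\sqrt{2\delta p}$. Gaussian integration by parts and Bessel's inequality give

$$
\|\nabla^2\tilde h(\mathbf z)\|_F\le\delta^{-1/2},\qquad\|\nabla^2\tilde h(\mathbf z)-\nabla^2\tilde h(\mathbf z')\|_F\le\sqrt2\,\delta^{-1}\|\mathbf z-\mathbf z'\|.
$$

Although the Hessians are matrices, they are indexed by only $2p$ parameters. A $p^{-1}$-net of the ball of radius $p$ has $e^{O(p\log p)}$ points. Apply Lemma 7 to each block of $\mathbf M_i-\overline{\mathbf M}$, with the blocks of $\sqrt{\delta p}\,\nabla^2\tilde h$ at the net points as the list. The limiting blocks have conditional expectations of $L^2$ norm at most $C\delta$. Hence

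$$
\sup_{\|\mathbf z\|\le p}\big|\operatorname{tr}\big((\mathbf M_i-\overline{\mathbf M})\nabla^2\tilde h(\mathbf z)\big)\big|\le C\sqrt{\delta p}+o_P(\sqrt p).
$$

The same trace is always at most $C\sqrt{p/\delta}$ in absolute value.

Given the matrices, let $\mathbf z_u$ be centered Gaussian with covariance $u\mathbf M_i+(1-u)\overline{\mathbf M}-\beta\mathbf I$. Gaussian interpolation gives

$$
\int\tilde h\,d(Q^\circ-\Gamma^\circ)=\frac12\int_0^1\mathbb E\big[\operatorname{tr}\big((\mathbf M_i-\overline{\mathbf M})\nabla^2\tilde h(\mathbf z_u)\big)\,\big|\,\mathcal Z\big]\,du .
$$

Since $\mathbb P(\|\mathbf z_u\|>p)\to0$ uniformly in $u$, we get $\mathbb E\,W_1(Q^\circ,\Gamma^\circ)\le C\sqrt{\delta p}+o(\sqrt p)$. Both laws have fourth moments $O(p^2)$, so Hölder's inequality gives $W_2^2\le Cp^{2/3}W_1^{2/3}$. The lemma follows from Jensen's inequality and (15). ∎

### D. Conclusion of the proof

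Fix $\varepsilon>0$. Let $\mathbf x_i$ be $\boldsymbol\mu+\mathbf y_i$ plus independent $\mathcal N(\mathbf 0,\beta\mathbf I)$ noise. Given the parameters and the data, its law is $\mathcal N(\boldsymbol\mu+\mathbf P_i\boldsymbol\xi,\mathbf V_i+\beta\mathbf I)$.

Evaluated at $\mathbf x_i$, the log-likelihood ratio of this law to class $i$ is a quadratic polynomial in a standard Gaussian vector. For small $\delta$, with high probability, its mean is at most $pe$, its Hessian has norm at most $C$, and its linear coefficient has norm at most $C\sqrt p$. It then exceeds $p(e+\varepsilon)$ with probability at most $e^{-\kappa'p}$, where $\kappa'>0$ does not depend on $\delta$.

Let $\Omega$ be the event that these bounds hold and that $\max_i\mathrm{err}_i\le e^{-p(e+2\varepsilon)}$. On $\Omega$, a change of measure shows that $\mathbf x_i$ is assigned to class $1-i$ with probability at most

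$$
e^{-\varepsilon p}+e^{-\kappa'p}\le e^{-\kappa p},
$$

with $\kappa>0$ independent of $\delta$.

Put $\mathcal T=(\mathcal Z,\boldsymbol\xi,1_\Omega)$, which determines the decision regions. Applying the data processing inequality to the classifier's output gives

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf x_0\mid\mathcal T)\,\big\|\,\mathrm{Law}(\mathbf x_1\mid\mathcal T)\big)\ge\kappa p\,\mathbb P(\Omega)-o(p). \tag{16}
$$

On the other hand, $1_\Omega$ carries at most $\log2$ nats. The chain rule therefore gives

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf y_i\mid\mathcal T)\,\big\|\,\Gamma(\cdot\mid\boldsymbol\xi)\big)\le\mathbb E\,\mathrm{KL}(Q_i\|\Gamma)+\log2 .
$$

The law $\Gamma(\cdot\mid\boldsymbol\xi)$ is the same for both $i$. It is Gaussian with covariance at most $\mathbf I/\beta$, so it satisfies Talagrand's inequality $W_2^2\le(2/\beta)\mathrm{KL}$ [23]. By Lemma 8, the triangle inequality for $W_2$, and (15), the left side of (16) is at most $C\delta^{1/3}p+o(p)$.

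Thus $\limsup_p\mathbb P(\max_i\mathrm{err}_i\le e^{-p(e+2\varepsilon)})\le C\delta^{1/3}/\kappa$. Let $\delta\to0$. Since $e>\overline{\mathcal E}$ and $\varepsilon>0$ were arbitrary, the result follows. ∎

## Appendix D. Proof of Theorem 3(b)

Approximating $a\in\mathcal B$ by polynomials in $L^2$ may destroy admissibility. Instead, we average $a$ over subsamples. We show that this preserves admissibility and produces a norm limit of polynomials.

Realize the model with ratios $c'=c/\theta$ by keeping a fraction $\theta$ of the samples of the model with ratios $c$. Primes refer to the subsample. Both limits lie in the free product of $W^*(k_0,s_0,s_0')$, $W^*(k_1,s_1,s_1')$ and $\mathcal D$.

**Step 1: one class.** Drop the index $i$, and let $\nu,\nu'$ be the laws of $s,s'$. Write $\mathbf S=\mathbf Z\mathbf Z^T$ and $\mathbf S'=\theta^{-1}\mathbf Z\mathbf Q\mathbf Z^T$. By invariance, $\mathbf Q$ may be taken to be an independent uniformly oriented projection of normalized trace tending to $\theta$. Then

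$$
(\mathbf S'-z)^{-1}=-z^{-1}+z^{-1}\mathbf Z\,\theta^{-1}\mathbf Q(\theta^{-1}\mathbf Q\mathbf Z^T\mathbf Z\mathbf Q-z)^{-1}\mathbf Q\,\mathbf Z^T .
$$

We use subordination for free compression [24], [25, Theorem 5.2]. It states that if a projection $q$ of trace $\theta$ is free from an algebra containing $x=x^*$, the expectation of $\theta^{-1}q(\theta^{-1}qxq-z)^{-1}q$ onto that algebra is $(x-F(z))^{-1}$. Here

$$
F(z)=\theta z+(1-\theta)w(z),
$$

and $-1/w$ is the Stieltjes transform of $\theta^{-1}qxq$ in the compressed algebra.

The projection $\mathbf Q$ is asymptotically free from the matrices $\mathbf Z^T\mathbf Y\mathbf Z$, where $\mathbf Y$ is a polynomial in $(\mathbf K,\mathbf S)$. Testing the resolvent identity against such $\mathbf Y$ gives

$$
\mathsf E_{\mathcal A}(s'-z)^{-1}=-\frac1z+\frac{s}{z\,(s-F(z))}. \tag{17}
$$

Put $\psi_c(w)=w+c\int xw(w-x)^{-1}dH(x)$. We use three facts from [26]:

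- $z=\psi_{c'}(w(z))$, and hence $F=\psi_c(w)$.
- $w$ extends continuously to $\mathbb R\setminus\{0\}$, with nonzero values. There, $\operatorname{Im}w$ is $\pi c'|w|^2$ times the density of $\nu'$.
- If $w\ne0$ is real, $w\notin\operatorname{supp}H$ and $\psi_c'(w)>0$, then $\psi_c(w)\notin\operatorname{supp}\nu\setminus\{0\}$.

Suppose $F(v)$ is real for some real $v\ne0$. Then $w=w(v)$ is real. Taking imaginary parts in the first fact and using Fatou's lemma gives

$$
c'\int\frac{x^2\,dH(x)}{(w-x)^2}\le1 .
$$

By (6), $w\notin\operatorname{supp}H$. Also $\psi_c'(w)\ge1-\theta>0$. Therefore $F(v)\notin\operatorname{supp}\nu\setminus\{0\}$.

Stieltjes inversion in (17) now shows that $\mathsf E_{\mathcal A}f(s')=(\Phi f)(s)$, where $\Phi f(u)=\int\kappa(u,v)f(v)\,d\nu'(v)$ and

$$
\kappa(u,v)=\frac{c'(1-\theta)\,u\,|w(v)|^2}{v\,|u-F(v)|^2}\qquad(u,v>0).
$$

This function is continuous and strictly positive on the positive parts of the supports. Since $c,c'\ne1$, zero is either outside each support or an isolated atom of it. The remaining mass of the kernel sits at $v=0$, and for $u=0$ all of it does. Thus $\kappa$ is continuous on $\operatorname{supp}\nu\times\operatorname{supp}\nu'$.

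It follows that $\Phi$ maps $L^2(\nu')$ boundedly into $C(\operatorname{supp}\nu)$, and that it is compact as a map into $L^2(\nu)$. Its norm on centered functions is less than one. Indeed, by Jensen's inequality, $\|\Phi f\|_2=\|f\|_2$ forces $f$ to be constant on $v>0$. If $\nu'$ has an atom at zero, that atom is heavier than the one of $\nu$. So it is also reached from $u>0$, and $f$ is constant everywhere.

**Step 2: both classes.** Let $r\in(0,1)$ bound the norms of $\Phi_0,\Phi_1$ on centered functions. By freeness, $\mathsf E_{\mathcal A}$ acts letter by letter on centered alternating words of $\mathcal B'$, through $\Phi_0$, $\Phi_1$ and the identity of $\mathcal D$. We claim that any linear combination $x$ of such words of length $j\ge1$ satisfies

$$
\|\mathsf E_{\mathcal A}x\|\le C(2j+1)\,r^{\lfloor j/2\rfloor-1}\|x\|_2 . \tag{18}
$$

The argument is the usual one for Haagerup-type inequalities [27]. Expand $x$ using bounded orthonormal bases $(e_l)$ of the centered parts of the three factors. By Bessel's inequality, $\sum_l(\Phi e_l)(u)^2\le C^2$ for all $u$, in each factor.

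On $L^2(\mathcal B)$, multiplication by a centered letter is the sum of a creation operator, a diagonal operator and an annihilation operator. A word of length $j$ splits into $2j+1$ products. Each consists of creations, then at most one diagonal operator, then annihilations.

Fix one of these types and sum it over the expansion of $x$. Creation operators of orthonormal words of a given length form a row contraction. If there is no diagonal operator, the norm is therefore at most the $\ell^2$ norm of the coefficient array after applying $\Phi$ to every letter.

A diagonal operator is a compression of multiplication in a commutative factor. Evaluating it at a point $u$ and using Cauchy–Schwarz gives the same bound, with $\Phi$ applied to the other letters and an extra factor $C$. At least $\lfloor j/2\rfloor$ letters lie outside $\mathcal D$, which proves (18).

The bounds (18) are summable in $j$, and each $\Phi e_l$ is continuous. Hence $\mathsf E_{\mathcal A}$ maps $\mathcal B'$ into the norm closure of $\mathcal P$.

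**Step 3: comparison of exponents.** Let $(t,a',b')$ be admissible with $a',b'\in\mathcal B'$. Set $a=\mathsf E_{\mathcal A}a'$ and $b=\mathsf E_{\mathcal A}b'$. Then

$$
\sigma_i^{-1}+t_ia=\mathsf E_{\mathcal A}(\sigma_i^{-1}+t_ia')\succ0 .
$$

For $P,V\in\mathcal A$, we have $U_{a,b}(P,V)=U_{a',b'}(P,V)$. By (12), $L_i(t,a,b)\ge L_i(t,a',b')$. Approximating $a,b$ in norm by polynomials proves $\overline{\mathcal E}(c/\theta)\le\mathcal E(c)$.

On a ray, remove the at most two points where a ratio equals one. For the remaining $\lambda<\lambda'$,

$$
\overline{\mathcal E}(\lambda'c)\le\mathcal E(\lambda c)\le\overline{\mathcal E}(\lambda c).
$$

So $\lambda\mapsto\overline{\mathcal E}(\lambda c)$ is monotone, and the two exponents agree at each of its continuity points. ∎

## Appendix E. Proof of Theorem 4

The derivative of $J$ in the direction $x=x^*\in\mathcal B$ is

$$
\tfrac12t(1-t)\,\tau\big(x\,\mathsf E_{\mathcal B}(G_0-G_1)\big). \tag{19}
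$$

**Part (b).** The algebras $W^*(\sigma_i,s_i)$ and $\mathcal B$ are free over $W^*(s_i)$. Voiculescu's subordination theorem [28, Theorem 3.8] states that if self-adjoint $X,Y$ belong to algebras free over $\mathcal S$, the expectation of $(X+Y-z)^{-1}$ onto the first algebra has the form $(X-F(z))^{-1}$, with $F(z)\in\mathcal S$. Letting $z\to0$ gives bounded real functions $\omega_i,\alpha_i$ with

$$
\mathsf E_{\mathcal B}G_i=(\omega_i(s_i)+t_ia)^{-1},\qquad\mathsf E_{W^*(\sigma_i,s_i)}G_i=(\sigma_i^{-1}+\alpha_i(s_i))^{-1}. \tag{20}
$$

Define $m_i$ by $m_i(s_i)=\mathsf E_{s_i}G_i$. Applying $\mathsf E_{s_i}$ to $(\sigma_i^{-1}+t_ia)G_i=1$ gives $(\alpha_i+\omega_i)m_i=1$.

At a maximizer, (19) vanishes. By (20), $a=\omega_1(s_1)-\omega_0(s_0)$ and

$$
\mathsf E_{\mathcal B}G_i=\big(\beta_0\omega_0(s_0)+\beta_1\omega_1(s_1)\big)^{-1}.
$$

Scalar subordination for this free sum gives $m_i=(\beta_i\omega_i+\gamma_i)^{-1}$. The same identity as above gives $(\gamma_0+\gamma_1)\int m_i\,d\nu_i=1$.

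To prove (8), drop the index $i$. Let $\partial$ be the derivation with $\partial s=1\otimes1$ and $\partial\sigma^{-1}=0$. Gaussian integration by parts in the samples gives, for every polynomial $F$ in $s$ and $\sigma^{-1}$, the limiting Stein identity

$$
\tau(\sigma^{-1}Fs)=\tau(F)+c\,(\tau\otimes\tau)\big[(\partial F)(1\otimes s)\big].
$$

For the moment, let $f$ be a polynomial and let $\alpha$ be a real polynomial minus a nonreal constant. By a Neumann series and analytic continuation, the identity applies to $F=Gf(s)$ with $G=(\sigma^{-1}+\alpha(s))^{-1}$. Writing $m(s)=\mathsf E_sG$, it reads

$$
\int\big(u(1-\alpha m)-m\big)f\,d\nu=c\iint u\,m(v)\,\frac{f(u)-f(v)-(\alpha(u)-\alpha(v))m(u)f(u)}{u-v}\,d\nu(u)\,d\nu(v).
$$

For $c<1$, $\nu$ has a bounded density supported away from zero [26]. So $\mathcal H$ is bounded and antisymmetric on $L^2(\nu)$. Since $f$ is arbitrary,

$$
1-\alpha m=\frac{1-c}{u}\,m+c\big[(1-\alpha m)\mathcal Hm+m\,\mathcal H1+m\,\mathcal H(\alpha m)\big].
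$$

This identity passes to bounded measurable $\alpha$ by $L^2$ approximation. We may then let the nonreal constant tend to zero to reach the function $\alpha$ in (20). Substituting $1-\alpha m=\omega m$ and dividing by $m$ gives

$$
\omega=\omega^{\rm LP}+c\,[\omega\,\mathcal Hm-\mathcal H(\omega m)],
$$

which is (8).

**Part (c).** Put $\varphi=\beta_i\omega+\gamma_i=1/m$. Equation (8) becomes

$$
\varphi\,(1-c\mathcal Hm)=\beta_i\omega^{\rm LP}+\gamma_i-c\mathcal H1 .
$$

For $\Psi(z)=1+c\int m(v)(v-z)^{-1}d\nu(v)$, this says that $\varphi(u)\Psi(u+\mathrm i0)=\zeta(u)$.

The function $\Psi$ preserves the upper half-plane and tends to one at infinity. Hence

$$
\Psi(z)=\exp\int\frac{\chi(v)}{v-z}\,dv,\qquad\chi=\pi^{-1}\arg\Psi(\cdot+\mathrm i0).
$$

Since $\varphi>0$, we have $\chi=\pi^{-1}\arg\zeta$ where $\dot\nu>0$. Elsewhere, $\chi$ is the indicator of $\{\Psi<0\}$. The function $\Psi$ is positive to the left of the support and increasing in every gap, which gives the stated description of $\chi$. Taking moduli gives (9).

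**Part (a).** Let $\kappa<\beta/3$ bound the norms in (7), and put $\kappa'=\kappa/\beta$. For fixed $t$, let $g=(1-t)g_0(s_0)+tg_1(s_1)$ and consider

$$
a=g_1(s_1)-g_0(s_0)+g^{1/2}yg^{1/2},\qquad y=y^*\in\mathcal B,\quad\|y\|\le\tfrac23 .
$$

Then

$$
1+t_iy-\kappa'\ \le\ g^{-1/2}(\sigma_i^{-1}+t_ia)g^{-1/2}\ \le\ 1+t_iy+\kappa' . \tag{21}
$$

These elements $a$ are uniformly admissible. On this ball, $J$ is concave and $L^2$-continuous, so it has a maximizer $y$.

Put $X=g^{1/2}\,\mathsf E_{\mathcal B}(G_0-G_1)\,g^{1/2}$. By (19), $\tau(Xy)=\frac23\tau|X|$. Therefore $yq=\frac23q$, where $q$ is the positive spectral projection of $X$. Inverting (21) gives

$$
qXq\le\Big[\frac1{1+\frac23t-\kappa'}-\frac1{1-\frac23(1-t)+\kappa'}\Big]q .
$$

The bracket is negative because $\kappa'<1/3$, so $q=0$. The negative part of $X$ vanishes in the same way. Thus (19) is zero and, by concavity, $a$ is a global maximizer for this $t$.

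The maximal value is continuous in $t$ and tends to zero at both endpoints. Hence $\overline{\mathcal E}$ is attained, at $a=0$ if $\overline{\mathcal E}=0$.

At the maximizer just constructed, $g_i(s_i)+t_ia\ge\beta/3>\kappa$. Inverting (7), applying $\mathsf E_{\mathcal B}$ and using (20) gives $|\omega_i-g_i|\le\kappa$. Approximate $\omega_i$ in $L^2(\nu_i)$ by continuous functions satisfying the same bound. The resulting elements $a$ satisfy $\sigma_i^{-1}+t_ia\ge\beta-3\kappa>0$, so their values of $J$ converge to $\overline{\mathcal E}$. Uniform approximation by polynomials finishes the proof. ∎

## Appendix F. Proof of Proposition 5

The limit algebra depends only on $H_i$ and $c$, so we may compute it with $\boldsymbol\Sigma_i^{-1}$ white Wishart. Put $g_i=(1+\gamma)(1+\gamma s_i)^{-1}$ and $\theta=1-cq/(c+q)\ge1/2$. By conjugacy, $\sigma_0^{-1}=g_0^{1/2}Xg_0^{1/2}$, where $X$ is Marchenko–Pastur of ratio $1-\theta$ and free from $\mathcal B$.

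Take $t=1/2$ and $a=\theta(g_1-g_0)$. With $r=g_0^{-1/2}g_1g_0^{-1/2}$ and $Y=\theta(1+r)/2$,

$$
\sigma_0^{-1}+a/2=g_0^{1/2}(X+Y-\theta)g_0^{1/2}.
$$

Let $x=\theta X^{-1}-1$ and $y=\theta Y^{-1}-1=(1-r)/(1+r)$. Then

$$
X+Y-\theta=\theta^{-1}X(1-xy)Y.
$$

The inverse Marchenko–Pastur moments give $\tau(x)=0$ and $\|x\|_2^2=(1-\theta)/\theta\le1$. Symmetry between the classes gives $\tau(y)=0$, and $\|y\|<1$.

A product of free centered elements has spectral radius $\|x\|_2\|y\|_2$ [29], which is less than one here. So $X+Y-\theta$ is invertible. It stays invertible when $X$ is replaced by $\theta(1+\lambda x)^{-1}$ for $\lambda\in[0,1]$, and equals $Y\succ0$ at $\lambda=0$. It is therefore positive.

Expanding in powers of $xy$ and using freeness, we find

$$
\mathsf E_{\mathcal B}(X+Y-\theta)^{-1}=Y^{-1},\qquad\tau\log(X+Y-\theta)=\tau\log X+\tau\log(Y/\theta).
$$

Hence $\mathsf E_{\mathcal B}G_0=(\theta(g_0+g_1)/2)^{-1}$, which equals $\mathsf E_{\mathcal B}G_1$ by symmetry. Also $J=\frac12\tau\log((1+r)/2)$. Multiplicativity of the determinant $\exp\tau\log|\cdot|$ turns this into the stated formula.

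Finally, insert $(P,V)=(0,G_i)$ in (12) for any other admissible triple. The terms $U_{a,b}$ cancel in $J$, leaving a convex combination of $I_0(0,G_0)$ and $I_1(0,G_1)$. These are equal by symmetry, and their common value is the one just computed. Thus it equals $\overline{\mathcal E}$. It also equals $\mathcal E$, because $a$ is a norm limit of polynomials.

The R-QDA statistic is a positive multiple of the rule defined by $a$, up to a linear term with coefficient of norm $o_P(\sqrt p)$ and a constant $o_P(p)$. Since $L_0=L_1$, equation (10) shows that it attains this exponent. ∎
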